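\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sj}{\mathsf{j}}
\newcommand{\sz}{\mathsf{z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Neural Network Closures of Steady PDEs: Breakdown of Adjoint Training and Global Convergence by Continuation in the Reynolds Number}
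\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network closures of the Reynolds-averaged Navier--Stokes (RANS) equations are trained by adjoint gradient descent on steady flows at several Reynolds numbers. The network takes the velocity gradient as an input, so training alters the principal part of the PDE. We show that the convergence theory for neural network source terms does not extend to this setting: in a channel flow with exact data, training destroys ellipticity in time $O(1/\Rey)$, while the objective has hardly decreased. We then prove that the same gradient descent converges globally if the flows are admitted in order of increasing Reynolds number. The theorem covers quasilinear elliptic systems, including three-dimensional RANS, with networks of finite width, closure errors of any size, and inexact or partial data. The model stays well-posed throughout training and is accurate on flows outside the training set. We assume that the flows form a non-degenerate branch for some true closure and satisfy an excitation condition. That condition is necessary for learning the linearized equation, and we verify it for four classes of closures. Finally, we prove that without early stopping, arbitrarily small data errors can make the closure degenerate or unboundedly stiff.
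\end{abstract}

\section{Introduction}

Suppose that steady flows have been measured at Reynolds numbers $s_1\le\dots\le s_n$, and that a closure model is calibrated by minimizing $J_n$, where
\begin{equation}\label{objective}
J_k(\theta)=\frac12\sum_{j=1}^k\norm{\cO u_j-o_j}^2 .
\end{equation}
Here $o_j$ is the data for flow $j$ and $\cO$ is a linear observation, such as the whole velocity field or finitely many of its moments. The state $u_j$ solves a PDE that contains a neural network $f$. The leading example is the steady RANS system, multiplied through by the Reynolds number $s=s_j$:
\begin{equation}\label{rans}
-\Delta u+s\,u\cdot\nabla u+\nabla\pi-s\dv\big[\tau_0+f(\sz)M\big]=g,\quad \dv u=0\ \text{ in }U,\qquad u=0\ \text{ on }\partial U.
\end{equation}
The baseline Reynolds stress $\tau_0$, the tensor $M$ and the inputs $\sz\in\R^m$ are given functions of $(x,u,\nabla u)$. The network is
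\begin{equation}\label{network}
f^N(z;\theta)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot z+\eta^i),\qquad \theta^i=(c^i,w^i,\eta^i),\quad \beta\in(\tfrac12,1),
\end{equation}
and it is trained by
\begin{equation}\label{gd}
\dot\theta_t=-N^{2\beta-1}\nabla_\theta J_k(\theta_t).
\end{equation}
The gradient is obtained from one adjoint PDE per flow. The standard method takes $k=n$ from the start.

Sirignano, MacArt and Spiliopoulos \cite{SMS} proved global convergence of \eqref{gd} for a linear elliptic equation whose source is a network $f^N(x;\theta)$, with finitely many moments observed. They then trained a channel-flow closure numerically, tested it at new Reynolds numbers, and left the nonlinear theory open. Riedl, Sirignano and Spiliopoulos \cite{RSS} treated semilinear parabolic equations with a source $f^N(t,x;\theta)$. In both theorems there is one target, and the PDE is well-posed whatever the network does.

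A closure differs from a source in two ways. First, \eqref{rans} is elliptic for some parameters only. Ellipticity depends on derivatives of $f$, which do not appear in the objective, so the gradient flow may cease to exist. Second, a single function of a few inputs must serve all points of all flows. A vanishing gradient therefore does not force the adjoint states to vanish, and the central step of \cite{SMS,RSS} is lost.

We prove that the first difficulty is real: the standard method can break down almost immediately (Theorem \ref{T:breakdown}). Our main result is that both are overcome by running \eqref{gd} for $k=1,2,\dots,n$ in turn, moving on whenever $J_k\le\epsilon^2/2$. No penalty, projection or special architecture is used. Suppose that the training flows sample a family $\{h_\lambda\}$ of flows with spacing $\rho$. Theorem \ref{T:main} shows that, with high probability and for $N$ polynomial in $n$ and $1/\epsilon$, training ends at a time $T$ with
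\[
T\le \frac{C}{\epsilon^2},\qquad \sup_\lambda\norm{u_\lambda(T)-h_\lambda}_{L^2(U)}\le C(\epsilon+\rho).
\]
Neither the largest Reynolds number nor the error of the baseline model has to be small. To our knowledge this is the first global convergence theorem for the adjoint training of a closure in the principal part of a steady PDE.

The proof closes a loop of three implications.
\begin{enumerate}
\item If the trained model has nearly the true linearization, then gradient descent does not increase the distance to the true closure in the norm of the neural tangent kernel.
\item A bound on this distance confines the closure to a compact set.
\item On this compact set, a small misfit on all flows up to a given Reynolds number forces the linearization to be nearly correct, up to that Reynolds number and slightly beyond.
\end{enumerate}
The loop starts by itself, because the closure drops out of \eqref{rans} at $s=0$. The distance in the first step stays bounded, but it need never be small.

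Several ingredients are borrowed. The first step is the monotonicity argument for Landweber iteration under a tangential cone condition \cite{HNS,Tautenhahn}. That condition is usually verified in a small ball around the truth, as in \cite{KNS}. Continuation is used in inverse scattering \cite{Chen}, in multilevel descent methods \cite{dHQS}, and as a curriculum for physics-informed networks \cite{Krishnapriyan}. The notion of excitation comes from adaptive control \cite{NA}. The comparison of a wide network with its kernel follows \cite{Jacot,Chizat,SMS}.

\subsection{Applications in Science and Engineering}

Turbulence closures have been trained through a steady solver in \cite{Holland,Strofer,SMS,DMS}, among other works. Their solvability is a recurring concern. Zhang and Karniadakis \cite{ZK} show that it is governed by the derivative of the closure. They find many spurious solutions for unconstrained networks, and they constrain the derivative by construction or by a penalty. De Diego and Stadler \cite{dDS} obtain well-posed constitutive laws from convex potentials. Our subject is the training dynamics, and we show that an unconstrained network can learn the correct derivative from the data.

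The channel-flow experiments of \cite{SMS} sometimes became unstable after very long training, and stiffness near the walls was suggested as the cause. Theorem \ref{T:over} proves a degeneration of this kind in a model problem, caused by the data next to the wall.

\subsection{Organization of the Article}

The assumptions and theorems are stated in Section \ref{S:main}. Section \ref{S:examples} verifies the excitation condition for RANS closures. Section \ref{S:bounds} collects a-priori bounds, and Section \ref{S:wp} treats the well-posedness of the closed PDE. Global convergence is proved in Section \ref{S:proof}. Section \ref{S:kernel} shows which closures the limit kernel can represent, and Section \ref{S:breakdown} proves the two negative results. Section \ref{S:ext} lists limitations and open questions.

\section{Main Results}\label{S:main}

Let $U\subset\R^d$ be a bounded connected open set with smooth boundary. States are scalar or vector valued. We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(U)$ and of the observation space. Let $\Pi$ be the identity or, for incompressible flow, the Helmholtz projection of the velocity components. Fix $\max\{d,2\}<p<\infty$ and set
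\[
X=\{u\in W^{2,p}\cap W^{1,p}_0:\Pi u=u\},\qquad Y=\Pi L^p .
\]
The operator $A=-\Pi\Delta$ is an isomorphism from $X$ to $Y$ \cite{GT,Galdi}. Let $X_2$ be defined like $X$ with exponent $2$, and put $\norm{g}_{-2}=\sup\{(g,v):v\in X_2,\ \norm{v}_{H^2}\le1\}$. For a linear map $L:X\to Y$, let $\opn{L}$ be the least $c$ such that
\[
\norm{Le}_Y\le c\norm{e}_X\quad\text{and}\quad\norm{Le}_{-2}\le c\norm{e}\qquad\text{for all }e\in X.
\]

Write $\sj u=(x,u,\nabla u)$. For a function $G=(G_0,G_1)$ of these variables, let $\cD[G](u)=\Pi\big(G_0(\sj u)-\dv G_1(\sj u)\big)$. A flow is labelled by $\lambda=(s,g)\in[0,\infty)\times Y$, and $s(\lambda)$ denotes its Reynolds number. For given smooth $P$, $M$ and $\sz$, the model is
\begin{equation}\label{model}
F_\lambda(f,u):=Au+s\cD[P](u)+\cC_\lambda(f,u)-g=0,\qquad \cC_\lambda(f,u)=s\cD[(f\circ\sz)M](u).
\end{equation}
This includes \eqref{rans}. A tensor-basis closure $\sum_a(f_a\circ\sz)M_a$ \cite{Ling} with independent networks $f_a$ is covered as well: one reads every formula componentwise.

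\begin{assumption}[Network]\label{A:net}
The function $\sigma$ is smooth, and it and each of its derivatives are bounded. The $\theta^i_0$ are independent with law $\mu_0$. Under $\mu_0$, the variable $c$ is bounded, centered and independent of $(w,\eta)$, and $\mathbb{E}|w|^{2m+8}<\infty$.
\end{assumption}

With $\Phi(z;\theta)=c\sigma(w\cdot z+\eta)$, the tangent kernel is
\[
B(z,z';\mu)=\int\nabla_\theta\Phi(z;\theta)\cdot\nabla_\theta\Phi(z';\theta)\,\mu(d\theta),\qquad B=B(\cdot,\cdot;\mu_0).
\]

The true flows form a continuous family $\lambda\mapsto h_\lambda\in X$ on a compact set $\Lambda\subset[0,\infty)\times Y$. Let $\mathcal{B}=\{u:\norm{u}_X\le1+\max_\Lambda\norm{h_\lambda}_X\}$. Fix a closed ball $\mathcal{J}$ whose interior contains the values of $\sj u$ for all $u\in\mathcal{B}$, and a closed ball $Z\subset\R^m$ whose interior contains $\sz(\mathcal{J})$. Let $\cH$ be the reproducing kernel Hilbert space of $B$ on $Z$. It consists of the functions $\int a(\theta)\cdot\nabla_\theta\Phi(\cdot;\theta)\,\mu_0(d\theta)$ with $a\in L^2(\mu_0)$, normed by the least $L^2$ norm of $a$. By Assumption \ref{A:net}, $\norm{\phi}_{C^4(Z)}\le C_{\cH}\norm{\phi}_{\cH}$. Closed balls of $\cH$ are therefore compact in $C^3(Z)$.

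\begin{assumption}[True closure]\label{A:flow}
Every $\lambda\in\Lambda$ with $s(\lambda)>0$ is a limit of points of $\Lambda$ with smaller Reynolds number. There are $f_*\in\cH$ and $K\ge1$ such that, for all $\lambda\in\Lambda$, $F_\lambda(f_*,h_\lambda)=0$ and $L_\lambda=\partial_uF_\lambda(f_*,h_\lambda):X\to Y$ is bijective, with
\begin{equation}\label{nondeg}
\norm{e}_X\le K\norm{L_\lambda e}_Y,\qquad\norm{e}\le K\norm{L_\lambda e}_{-2}\qquad(e\in X).
\end{equation}
\end{assumption}

The inequalities \eqref{nondeg} are the usual elliptic estimates at a non-degenerate solution. The second is the dual form of $H^2$ regularity for the adjoint PDE. They concern the true model only. The condition $f_*\in\cH$ is mild, by the following result.

\begin{proposition}\label{P:rkhs}
Let Assumption \ref{A:net} hold with $\sigma=\tanh$.
\begin{itemize}
\item[(a)] If $(w,\eta)$ is standard Gaussian, then $\cH$ contains every function that is real analytic near $Z$.
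\item[(b)] If $(w,\eta)$ has a density bounded below by a multiple of a negative power of $1+|w|+|\eta|$, then $\cH\supset C^\infty(Z)$.
\end{itemize}
\end{proposition}

\begin{assumption}[Excitation]\label{A:exc}
Let $\lambda\in\Lambda$ and $\phi\in\cH$. If $\cC_{\lambda'}(\phi,h_{\lambda'})=0$ for all $\lambda'\in\Lambda$ with $s(\lambda')\le s(\lambda)$, then $\partial_u\cC_\lambda(\phi,h_\lambda)=0$.
\end{assumption}

In words, the flows up to a given Reynolds number determine the linearized equation there. They need not determine the closure itself.

The linear response of flow $\lambda$ to a change $\phi$ of the closure is
\[
v_\lambda(\phi)=-L_\lambda^{-1}\cC_\lambda(\phi,h_\lambda).
\]

\begin{assumption}[Data]\label{A:data}
The training flows $\lambda_j=(s_j,g_j)\in\Lambda$, $s_1\le\dots\le s_n$, have \emph{spacing} $\rho$: every $\lambda\in\Lambda$ with $s(\lambda)\ge\rho$ lies within distance $\rho$ of some $\lambda_j$ with $s_j<s(\lambda)$. The observation $\cO$ is a linear map of norm at most $1$ from $L^2(U)$ to a Hilbert space, and for some $\zeta\ge0$,
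\begin{equation}\label{obs}
\norm{v_\lambda(\phi)}\le K\norm{\cO v_\lambda(\phi)}+\zeta\norm{v_\lambda(\phi)}_X\qquad(\lambda\in\Lambda,\ \phi\in C^3(Z)).
\end{equation}
The \emph{data error} is $\delta=\big(\sum_{j\le n}\norm{o_j-\cO h_{\lambda_j}}^2\big)^{1/2}+\sqrt n\,\zeta$.
\end{assumption}

\begin{remark}
Finite training sets of any spacing exist, because the open sets $\{\lambda:|\lambda-\lambda'|<\rho,\ s(\lambda)>s(\lambda')\}$, $\lambda'\in\Lambda$, cover the compact set $\{s\ge\rho\}$. For a Lipschitz sweep $s\mapsto(s,g(s))$ one can take $n=O(1/\rho)$. Full observation satisfies \eqref{obs} with $\zeta=0$. If the first $L$ moments in an orthonormal basis are observed, as in \cite{SMS}, then $\zeta\to0$ as $L\to\infty$, since $X$ embeds compactly in $L^2$.
\end{remark}

The derivative of $J_k$ with respect to $f$ is a signed measure $\xi$ on the input space (Section \ref{S:wp}). By the case $N=\infty$ we mean the limit dynamics
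\begin{equation}\label{limit}
\dot f_t=-\int B(\cdot,z)\,\xi_t(dz),\qquad f_0=0.
\end{equation}

We first show that the standard method can fail under these assumptions. Consider a channel with a baseline eddy viscosity $u_y^2$ and a learned correction:
\begin{equation}\label{channel}
-\frac{d}{dy}\Big[\big(s^{-1}+u_y^2+f(u_y^2)\big)u_y\Big]=1,\qquad u(\pm1)=0 .
\end{equation}
After multiplication by $s$ this has the form \eqref{model}, with $\Lambda=\{(s,s):0\le s\le\Rey\}$. The total stress of flow $j$ is $\cT_j(S)=(s_j^{-1}+S^2+f(S^2))S$. The equation is elliptic when the \emph{tangent viscosity} $\cT_j'(u_y)$ is positive.

Take $\sigma=\tanh$, standard Gaussian $(w,\eta)$, $\cO=I$, and $f_*(q)=-bq$ with $0<b\le1/2$. The baseline then has the right form, and its constant is too large by an amount that may be as small as we like. The operators $L_\lambda$ are $-\frac{d}{dy}a\frac{d}{dy}$ with smooth $a\ge1$. Hence Assumptions \ref{A:flow} and \ref{A:exc} hold, by Propositions \ref{P:rkhs} and \ref{P:duct}.

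\begin{theorem}[Breakdown]\label{T:breakdown}
In this example let $s_j=j\Rey/n$, with exact data. There are constants $C$ and $\Rey_0$, depending only on $b$ and $\mu_0$, such that the following holds for all $\Rey\ge\Rey_0$ and $n\ge1$, with probability tending to one as $N\to\infty$. Gradient descent on $J_n$ exists only up to a time $T^*\le C/(n\Rey)$. As $t\uparrow T^*$, the tangent viscosity of flow $n$ at the centerline tends to zero and $\norm{u_n}_X\to\infty$, while
\[
J_n(\theta_t)\ge(1-C/\Rey)J_n(\theta_0),\qquad J_n(\theta_0)\ge n/C .
\]
\end{theorem}

\emph{Training with continuation} consists of stages $k=1,\dots,n$, each starting from the parameters left by the previous one. Stage $k$ first computes $u_k$ by Newton's method. The initial guess is the laminar flow $A^{-1}g_k$ if $s_k<\rho$. Otherwise it is the current state of an earlier training flow within distance $\rho$ of $\lambda_k$. The stage then runs \eqref{gd}, following $u_1,\dots,u_k$ continuously, until $J_k\le\epsilon^2/2$. Put
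\[
\Lambda_k=\{\lambda\in\Lambda:s(\lambda)\le s_{k+1}\}\ \ (0\le k<n),\quad\Lambda_n=\Lambda,\qquad
\cN=\{\phi\in\cH:\cC_\lambda(\phi,h_\lambda)=0\ \ \forall\lambda\in\Lambda\}.
\]

\begin{theorem}[Global convergence]\label{T:main}
Let Assumptions \ref{A:net}, \ref{A:flow} and \ref{A:exc} hold, and let $\kappa,\gamma\in(0,1)$. There are $\epsilon_0>0$ and $C<\infty$ with the following property. Take any data as in Assumption \ref{A:data}, and suppose that
\[
\epsilon,\rho\le\epsilon_0,\qquad\delta\le\epsilon/8,\qquad N\ge C\big(\sqrt n/\epsilon\big)^{\max\{2/(2\beta-1),\,3/(1-\beta)\}} .
\]
Then, with probability at least $1-\gamma$:
\begin{itemize}
\item[(i)] Training with continuation is well defined. It reaches $J_n\le\epsilon^2/2$ at a total time $T\le\norm{f_*}_{\cH}^2/\epsilon^2$.
\item[(ii)] At every time $t$ of stage $k$ and for every $\lambda\in\Lambda_k$, the model with the current closure $f_t$ has a locally unique solution $u_\lambda(t)$, and
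\[
\norm{u_\lambda(t)-h_\lambda}_X+\opn{\partial_uF_\lambda(f_t,u_\lambda(t))-L_\lambda}\le\kappa .
\]
For $\lambda=\lambda_j$, $j\le k$, this solution is the state computed by the algorithm.
\item[(iii)] At the final time, $\sup_{\lambda\in\Lambda}\norm{u_\lambda(T)-h_\lambda}\le C(\epsilon+\rho)$ and $\dist_{C^3(Z)}(f_T-f_*,\cN)\le\kappa$.
\end{itemize}
These statements also hold for $N=\infty$. If $N=\infty$ and $\delta=0$, the last stage can be continued for all $t>T$. Then (ii) persists and $J_n(t)\le\norm{f_*}_{\cH}^2/(2(t-T))$.
\end{theorem}

\begin{remark}[Stability is learned]
Suppose that a true flow is linearly stable, in the sense that $\norm{(\varsigma+L_\lambda)^{-1}}_{Y\to X}\le K'$ for all $\varsigma$ in the closed right half-plane. Take $\kappa\le1/(2K')$. By (ii) and a Neumann series, the trained model satisfies the same bound with $2K'$, from the moment $\lambda$ enters $\Lambda_k$.
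\end{remark}

\begin{remark}[Excitation is necessary]
Suppose that Assumption \ref{A:exc} fails for $(\lambda,\phi)$, and restrict $\Lambda$ to $\{s\le s(\lambda)\}$. For small $a\ne0$, the closure $f_*+a\phi$ satisfies Assumption \ref{A:flow} with the same flows, but with a different linearization at $\lambda$. No method that sees only the flows can achieve (ii) for both closures when $\kappa$ is small.
\end{remark}

For inexact data the stopping rule is needed too.

\begin{theorem}[Overtraining]\label{T:over}
In the example \eqref{channel} let $0<s_1<\dots<s_n$. Let the data be even and continuous, with $o_n$ affine near $y=1$. Run the dynamics \eqref{limit} for $J_n$ on its maximal time interval, from any smooth initial closure for which the $n$ states exist. Then the tangent viscosities $\cT_j'(u_j'(y))$ do not remain in any compact subset of $(0,\infty)$.
\end{theorem}

This applies to the piecewise linear interpolants of the exact profiles on any symmetric mesh, however fine.

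\section{Example Applications: RANS Turbulence Closures}\label{S:examples}

We verify Assumption \ref{A:exc} in four settings. In the first three, a sweep of the Reynolds number in one geometry is enough. There is nothing to prove when $s(\lambda)=0$.

\subsection{Channel Flow}

Let $U=(-1,1)$ and $\cC_\lambda(f,u)=-s\frac{d}{dy}f(y,u_y)$, with any baseline model. Let $\Lambda=\{(s,g(s)):0\le s\le\Rey\}$. For instance, $g(s)$ may be the pressure gradient that gives unit bulk velocity.

\begin{proposition}
Suppose that the profiles $h_s$ are even, that $h_s'(y)$ is $C^1$ in $(s,y)$, and that $\partial_sh_s'(y)\ne0$ on a dense subset of $(0,\Rey)\times U$. Then Assumption \ref{A:exc} holds.
\end{proposition}

\begin{proof}
For $0<s\le s(\lambda)$ the function $\phi(y,h_s'(y))$ is constant in $y$, so it equals $\phi(0,0)$. Differentiation in $s$ gives $\partial_2\phi(y,h_s'(y))=0$ on a dense subset of $[0,s(\lambda)]\times\overline U$, and hence everywhere on it.
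\end{proof}

\subsection{Ducts of Arbitrary Cross-section}

\begin{proposition}\label{P:duct}
Let $u$ be scalar, $d\ge1$ and $\cC_\lambda(f,u)=-s\dv(f(|\nabla u|^2)\nabla u)$. If $h_\lambda\ne0$ whenever $s(\lambda)>0$, then Assumption \ref{A:exc} holds.
\end{proposition}

\begin{proof}
We use a device from coefficient identification \cite{Alessandrini}. Let $h=h_\lambda$ and $\chi=\phi(|\nabla h|^2)\in W^{1,p}$. Then $\dv(|\chi|\nabla h)=\operatorname{sgn}(\chi)\dv(\chi\nabla h)=0$ almost everywhere. Testing with $h$ gives $\int|\chi||\nabla h|^2=0$. Since $h$ has an interior extremum, the range of $|\nabla h|^2$ is an interval $[0,q]$ with $q>0$. So $\phi$ and $\phi'$ vanish on this range.
\end{proof}

\subsection{Eddy Viscosities in Two and Three Dimensions}

Let $d\in\{2,3\}$ and let $Du$ be the symmetric gradient. Consider \eqref{rans} with the stress $(\nu_0+f)(|Du|^2)Du$, where $\nu_0$ and $f_*$ are smooth on $\R$. Let $\mathcal{G}\subset C^\infty(\overline U;\R^d)$ be an open set of forces for which the true equation has solutions $h_{s,g}\in X$, $0\le s\le\Rey$. We assume that these depend continuously on $(s,g)$, are smooth in $U$, and have bijective linearizations.

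\begin{proposition}\label{P:generic}
For all $g$ in a residual subset of $\mathcal{G}$, the sweep $\Lambda=[0,\Rey]\times\{\Pi g\}$ satisfies Assumption \ref{A:exc}.
\end{proposition}

\begin{proof}
Let $\mathcal{F}$ be the set of $\phi\in C^2(\R)$ for which $|\phi|$, $|\phi'|$, $|\phi''|$ and the Lipschitz constant of $\phi''$ are at most $1$. It is compact in $C^2_{\rm loc}$. Fix a rational $s\in(0,\Rey]$ and $k\in\mathbb{N}$, and write $h=h_{s,g}$ and $Q=|Dh|^2$. Let $\mathcal{G}_{s,k}$ be the set of $g$ such that $Q$ is non-constant and
\[
\phi\in\mathcal{F},\quad\Pi\dv(\phi(Q)Dh)=0\quad\Longrightarrow\quad\max_{\overline U}|\phi(Q)|<1/k .
\]
This set is open, by the compactness of $\mathcal{F}$. We show that it is dense. A small smooth divergence-free perturbation of $h$ with compact support solves the true equation for a nearby force. By local uniqueness it is the solution associated with that force. We may therefore perturb $h$ instead of $g$, and we first make $Q$ non-constant.

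Consider a point, taken as the origin, where $Dh=D$ and $|D|^2=q>0$. There the components of $\curl\dv(\phi(Q)Dh)$ are linear forms in $(\phi_0,\phi_1,\phi_2)=(\phi,\phi',\phi'')(q)$. Their coefficients are polynomials in the second and third derivatives of $h$. We claim that these forms have no common nonzero null vector as the derivatives range over all values compatible with $\dv h=0$.

Let $\mathbf n\perp\mathbf b$ be unit vectors. If the nonlinear part of $h$ is $\mathbf b(\mathbf n\cdot x)^3/6$, the expression equals
\[
\mathbf n\wedge\big[\tfrac12\phi_0\mathbf b+2\phi_1(\mathbf b\cdot D\mathbf n)D\mathbf n\big].
\]
If it vanishes, then $\frac12\phi_0+2\phi_1(\mathbf b\cdot D\mathbf n)^2=0$. Choosing an eigenvector $\mathbf n$ of $D$ gives $\phi_0=0$. Since $D$ is nonzero and trace free, we can also arrange $\mathbf b\cdot D\mathbf n\ne0$, which gives $\phi_1=0$. With the nonlinear part $\mathbf b(\mathbf n\cdot x)^2/2$, the expression is then $4\phi_2(\mathbf b\cdot D\mathbf n)^2\,\mathbf n\wedge D\mathbf n$. So $\phi_2=0$, and the claim follows.

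Choose finitely many values $q_i\in(\min Q,\max Q)$ that are $1/(2k)$-dense in this interval. Each level set $\{Q=q_i\}$ separates $U$, so it contains three distinct points. By cutting off a stream function or vector potential, we can perturb the second and third derivatives of $h$ independently at all these points, without changing $Dh$ there. By the claim, we can select one form at each of the three points so that their determinant is a nonzero polynomial in the perturbation. It is therefore nonzero for arbitrarily small perturbations. Then $\Pi\dv(\phi(Q)Dh)=0$ forces $\phi(q_i)=0$ for all $i$, and so $\max|\phi(Q)|<1/k$. This proves density.

Let $g\in\bigcap_{s,k}\mathcal{G}_{s,k}$, and let $\phi$ be as in Assumption \ref{A:exc}. A nonzero multiple of $\phi$ extends to an element of $\mathcal{F}$. Thus $\phi$ and $\phi'$ vanish on the nontrivial interval $Q(\overline U)$ for every rational $s\in(0,s(\lambda)]$. By continuity this also holds for $s=s(\lambda)$.
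\end{proof}

In the last two settings, the elements of $\cN$ vanish on the interval $I$ of squared strain rates that occur in the family. By Theorem \ref{T:main}(iii), the trained eddy viscosity converges to the true one in $C^3(I)$. Lemma \ref{L:local}, applied near a new flow, then gives convergent predictions for any non-degenerate flow whose squared strain rate lies in $I$, \emph{in any geometry}.

\subsection{General Closures and the $k$-$\varepsilon$ Model}

\begin{proposition}\label{P:rich}
Let $P$, $M$ and $\sz$ be arbitrary, and let Assumption \ref{A:flow} hold with $\Lambda=[0,\Rey]\times\mathcal{K}$. If $\mathcal{K}$ is convex and $\mathcal{K}-\mathcal{K}$ spans a dense subspace of $Y$, then Assumption \ref{A:exc} holds.
\end{proposition}

\begin{proof}
Let $\lambda=(s,g)$ and $g'\in\mathcal{K}$. Differentiate the identity $\cC_\lambda(\phi,h_{s,g+t(g'-g)})=0$ at $t=0^+$. This gives $\partial_u\cC_\lambda(\phi,h_\lambda)L_\lambda^{-1}(g'-g)=0$, and these directions span a dense subspace of $X$.
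\end{proof}

The set $\mathcal{K}$ may have arbitrarily small diameter, and only finitely many of its elements are used in training.

The $k$-$\varepsilon$ channel equations of \cite{SMS}, with a stress correction $f(y,k,\varepsilon,u_y)$, have the form \eqref{model} near any family on which $k$ and $\varepsilon$ are positive up to the walls, once fixed wall values are subtracted. The network enters only the momentum equation. Write $v_\lambda(\phi)=(v_1,v_2)$, with $v_1$ the velocity. In block form, $L_{21}v_1+L_{22}v_2=0$. If $L_{22}$ satisfies the second estimate in \eqref{nondeg}, Lemma \ref{L:comp} gives $\norm{v_2}\le C\norm{v_1}$. So \eqref{obs} holds with $\zeta=0$, after enlarging $K$, when only the velocity is observed. Proposition \ref{P:rich} gives excitation if all three equations are forced. Otherwise excitation remains a hypothesis for this model.

\section{A-priori Bounds}\label{S:bounds}

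In Sections \ref{S:bounds}--\ref{S:proof}, constants do not depend on $\lambda$, $N$, $\epsilon$, or the training data. In particular, they do not depend on $n$ or $\rho$.

\begin{lemma}\label{L:comp}
For $G\in C^3(\mathcal{J})$, the map $\cD[G]:\mathcal{B}\to Y$ is continuously differentiable. For $u,\tilde u\in\mathcal{B}$,
\begin{gather*}
\norm{\cD[G](u)}_{-2}\le C\norm{G}_{C^0},\qquad
\norm{\cD[G](u)}_Y+\opn{\partial_u\cD[G](u)}\le C\norm{G}_{C^3},\\
\opn{\partial_u\cD[G](u)-\partial_u\cD[G](\tilde u)}\le C\norm{G}_{C^3}\norm{u-\tilde u}_X .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from one integration by parts. Since $p>d$, the space $W^{1,p}$ is an algebra that embeds in $C^0$. By the chain rule, $G(\sj u)$ and $(\nabla G)(\sj u)$ are bounded in $W^{1,p}$ and Lipschitz in $u\in\mathcal{B}$, with constants $C\norm{G}_{C^3}$. The derivative of $\cD[G]$ is thus an operator
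\[
Le=\Pi\big(a_1e+a_2\nabla e-\dv(a_3e+a_4\nabla e)\big),
\]
whose coefficients are entries of $(\nabla G)(\sj u)$. It remains to show that $\opn{L}\le C\max_i\norm{a_i}_{W^{1,p}}$ for every operator of this form. The bound from $X$ to $Y$ is the algebra property. For $v\in X_2$, both $e$ and $v$ vanish on $\partial U$, so
\[
(Le,v)=\big(e,\ a_1^\top v+a_3^\top\nabla v-\dv(a_2^\top v+a_4^\top\nabla v)\big).
\]
Multiplication by an element of $W^{1,p}$ is bounded on $H^1$, which gives the other bound.
\end{proof}

We measure a closure error $\phi$ by its effect on the equation and on its linearization:
\[
[\phi]_\lambda=\norm{\cC_\lambda(\phi,h_\lambda)}_Y+\opn{\partial_u\cC_\lambda(\phi,h_\lambda)} .
\]

\begin{lemma}\label{L:lip}
The quantities $[\phi]_\lambda$ and $v_\lambda(\phi)$ are continuous on $\Lambda\times C^3(Z)$. For $\lambda=(s,g)$ and $\lambda'$ in $\Lambda$,
\begin{gather*}
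\norm{h_\lambda-A^{-1}g}_X\le Cs,\qquad\norm{h_\lambda-h_{\lambda'}}_X\le C|\lambda-\lambda'|,\\
\norm{v_\lambda(\phi)}_X\le K[\phi]_\lambda\le Cs\norm{\phi}_{C^3},\qquad
\norm{v_\lambda(\phi)-v_{\lambda'}(\phi)}_X\le C|\lambda-\lambda'|\,\norm{\phi}_{C^3}.
\end{gather*}
\end{lemma}

\begin{proof}
Continuity and the bounds with the factor $s$ follow from \eqref{model}, \eqref{nondeg} and Lemma \ref{L:comp}. Put $e=h_{\lambda'}-h_\lambda$. The residual $F_\lambda(f_*,h_{\lambda'})$ is $O(|\lambda-\lambda'|)$ in $Y$, and it equals $L_\lambda e+O(\norm{e}_X^2)$. By uniform continuity, the quadratic term can be absorbed when $|\lambda-\lambda'|$ is small. For other pairs we use the boundedness of $h$. So $h_\lambda$ is Lipschitz in $\lambda$. By Lemma \ref{L:comp}, so are $L_\lambda$, $L_\lambda^{-1}$ and $\cC_\lambda(\phi,h_\lambda)$.
\end{proof}

The next lemma holds for any closed ball $Z$. It is pathwise, so the measures in it may depend on the initialization.

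\begin{lemma}\label{L:lazy}
For $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for each $N$, the following holds on a set of initializations of probability at least $1-\gamma$. Let $\xi_t$ be signed measures on $Z$, and suppose that
\begin{equation}\label{particles}
\dot\theta^i_t=-N^{\beta-1}\int\nabla_\theta\Phi(z;\theta^i_t)\,\xi_t(dz),\qquad V_t:=\int_0^t\norm{\xi_\tau}_{TV}\,d\tau\le N^{1-\beta}/C_\gamma .
\end{equation}
Then $f^N(\cdot;\theta_t)=\psi_t+\omega_t$, where $\psi_t=-\int_0^t\int B(\cdot,z)\,\xi_\tau(dz)\,d\tau\in\cH$ and
\[
\norm{\omega_t}_{C^3(Z)}\le C_\gamma\big(N^{1/2-\beta}+N^{-1/2}V_t+N^{\beta-1}V_t^2\big).
\]
\end{lemma}

\begin{proof}
Let $\mu^N_t$ be the empirical measure of the $\theta^i_t$. Both $f^N(\cdot;\theta_0)$ and $B(\cdot,\cdot;\mu^N_0)-B$ are sums of independent centered terms. These terms have finite second moments in $H^{m+4}(Z)$ and $H^{m+4}(Z\times Z)$ respectively, and both spaces embed in $C^3$. By Markov's inequality, with probability at least $1-\gamma$,
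\[
\norm{f^N(\cdot;\theta_0)}_{C^3}\le C_\gamma N^{1/2-\beta},\quad
\norm{B(\cdot,\cdot;\mu_0^N)-B}_{C^3}\le C_\gamma N^{-1/2},\quad
\frac1N\sum_i(1+|w^i_0|)^3\le C_\gamma .
\]
On $Z$ we have $|\nabla_\theta\Phi|\le C(1+|c|)$. Hence $|\theta^i_t-\theta^i_0|\le CN^{\beta-1}V_t$ as long as the left side is at most $1$. By \eqref{particles} this is always the case if $C_\gamma$ is large.

For bounded $c$, the $\theta$-derivative of $\nabla_\theta\Phi(z;\theta)\cdot\nabla_\theta\Phi(z';\theta)$ has $C^3$ norm at most $C(1+|w|)^3$. After enlarging $C_\gamma$, we get
\[
\norm{B(\cdot,\cdot;\mu^N_t)-B}_{C^3}\le C_\gamma(N^{-1/2}+N^{\beta-1}V_t).
\]
Finally, $\frac{d}{dt}f^N(\cdot;\theta_t)=-\int B(\cdot,z;\mu^N_t)\,\xi_t(dz)$. Integration in time gives the claim.
\end{proof}

\section{Well-posedness of the Closed PDE}\label{S:wp}

Put $R=\norm{f_*}_{\cH}$ and $R_1=C_{\cH}R+1$. In the following lemma only $[\phi]_\lambda$ has to be small, and $\phi$ itself may be large.

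\begin{lemma}\label{L:local}
There are $r_0,\kappa_0\in(0,1]$ and $C_1\ge K$ with the following property. Let $\lambda\in\Lambda$ and $f=f_*+\phi$, with $\norm{\phi}_{C^3}\le R_1$ and $[\phi]_\lambda\le\kappa_0$.
\begin{itemize}
\item[(a)] The equation $F_\lambda(f,u)=0$ has exactly one solution with $\norm{u-h_\lambda}_X\le r_0$, and $e=u-h_\lambda$ satisfies $\norm{e}_X\le r_0/4$. Newton's method converges to $u$ from any point within $r_0/2$ of $h_\lambda$.
\item[(b)] The operator $L_f=\partial_uF_\lambda(f,u)$ is bijective and satisfies \eqref{nondeg} with $2K$. Moreover, $\norm{e}_X+\opn{L_f-L_\lambda}\le C_1[\phi]_\lambda$.
\item[(c)] The derivative $u'[\chi]=-L_f^{-1}\cC_\lambda(\chi,u)$ of the solution with respect to the closure satisfies $\norm{u'[\chi]}\le C_1\norm{\chi}_{C^0}$, and
\begin{equation}\label{cone}
\norm{v_\lambda(\phi)-e}+\norm{u'[\phi]-e}\le C_1[\phi]_\lambda\norm{e} .
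\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $\lambda$. By Lemma \ref{L:comp}, for $\norm{\tilde u-h}_X\le1$,
\begin{equation}\label{jac}
\opn{\partial_uF(f,\tilde u)-L}+\opn{\partial_uF(f_*,\tilde u)-L}\le[\phi]+C\norm{\tilde u-h}_X .
\end{equation}
Choose $r_0$ and $\kappa_0$ so that $\kappa_0+Cr_0\le1/(8K)$ and $K\kappa_0\le r_0/8$. On the ball of radius $r_0$ about $h$, the map $\tilde u\mapsto\tilde u-L^{-1}F(f,\tilde u)$ has Lipschitz constant $1/8$. It moves $h$ by at most $K[\phi]$, because $F(f,h)=\cC(\phi,h)$. So it has a unique fixed point $u$ in the ball, and $\norm{e}_X\le2K[\phi]\le r_0/4$.

On this ball every $\partial_uF(f,\tilde u)$ is bijective and satisfies \eqref{nondeg} with $8K/7$. Any two of these operators differ by at most $1/(4K)$. A Newton step within distance $3r_0/4$ of $u$ therefore multiplies the distance to $u$ by at most $2/7$. Together with \eqref{jac}, this proves (a) and (b). The bound on $u'[\chi]$ follows from (b) and the first estimate of Lemma \ref{L:comp}.

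Let $\bar L_f$ and $\bar L_*$ be the averages of $\partial_uF(f,\cdot)$ and $\partial_uF(f_*,\cdot)$ over the segment from $h$ to $u$. By \eqref{jac}, the operators $L_f$, $\bar L_f$ and $\bar L_*$ are within $C[\phi]$ of $L$ in $\opn{\cdot}$. Since $F$ is affine in the closure, we can write $F(f,u)=0$ in two ways:
\[
\cC(\phi,h)+\bar L_fe=0,\qquad\cC(\phi,u)+\bar L_*e=0 .
\]
Consequently
\[
L\big(v(\phi)-e\big)=(\bar L_f-L)e,\qquad L_f\big(u'[\phi]-e\big)=(\bar L_*-L_f)e .
\]
Both right sides are at most $C[\phi]\norm{e}$ in $\norm{\cdot}_{-2}$. The second estimate in \eqref{nondeg}, for $L$ and for $L_f$, gives \eqref{cone}.
\end{proof}

Suppose that Lemma \ref{L:local} applies to $\lambda_1,\dots,\lambda_k$. Let $r=(r_j)_{j\le k}$ with $r_j=\cO u_j-o_j$, and write $|r|^2=\sum_j\norm{r_j}^2=2J_k$. The derivative of $J_k$ with respect to the closure is
\begin{equation}\label{xi}
\xi(\chi)=\sum_{j\le k}(r_j,\cO u_j'[\chi])=-\sum_{j\le k}\big(\cC_{\lambda_j}(\chi,u_j),\hat u_j\big),\qquad\norm{\xi}_{TV}\le C_1\sqrt n\,|r| .
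\end{equation}
Here $\hat u_j\in X_2$ solves the adjoint PDE $(L_fe,\hat u_j)=(\cO e,r_j)$ for all $e\in X$. It exists by (b) and the Hahn--Banach theorem. By (c), $\xi$ is a measure with the stated bound.

With this $\xi$, equation \eqref{gd} is the equation in \eqref{particles}. By Lemma \ref{L:comp} and the implicit function theorem, the right sides of \eqref{gd} and \eqref{limit} are locally Lipschitz. Both dynamics are therefore locally well-posed.

The next lemma passes from the misfit, which training controls, to the linearization.

\begin{lemma}\label{L:exc}
For every $\kappa'>0$ there is $\vartheta>0$ with the following property. Let $\phi$ be within $C^3$ distance $\vartheta$ of the ball $\{\norm{\cdot}_{\cH}\le R\}$, and let $\bar s\in[0,\infty]$. If $\norm{v_\lambda(\phi)}\le\vartheta$ whenever $s(\lambda)\le\bar s$, then $[\phi]_\lambda\le\kappa'$ whenever $s(\lambda)\le\bar s$. If $\bar s=\infty$, then also $\dist_{C^3}(\phi,\cN)\le\kappa'$.
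\end{lemma}

\begin{proof}
Suppose that the first claim fails along a sequence $\vartheta_i\to0$, with $\phi_i$, $\bar s_i$ and points $\lambda^{(i)}$. By compactness we may assume that $\lambda^{(i)}\to\lambda$ and that $\phi_i\to\phi\in\cH$ in $C^3$. Then $[\phi]_\lambda\ge\kappa'$, so $s(\lambda)>0$ by Lemma \ref{L:lip}.

If $s(\lambda')<s(\lambda)$, then $s(\lambda')\le\bar s_i$ for large $i$. Thus $v_{\lambda'}(\phi)=0$, that is, $\cC_{\lambda'}(\phi,h_{\lambda'})=0$. By continuity and the first sentence of Assumption \ref{A:flow}, the same holds when $s(\lambda')=s(\lambda)$. Assumption \ref{A:exc} now gives $[\phi]_\lambda=0$, a contradiction.

The second claim follows in the same way, since every limit point of the $\phi_i$ then lies in $\cN$.
\end{proof}

\section{Global Convergence, Proof of Theorem \ref{T:main}}\label{S:proof}

Fix $\kappa_1\le\kappa_0$ with $C_1\kappa_1\le\min\{\kappa,1/(16K+16)\}$. Take $\vartheta$ from Lemma \ref{L:exc} with $\kappa'=\kappa_1/2$. We work on the event of Lemma \ref{L:lazy} and write
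\[
\phi_t=f_t-f_*=(\psi_t-f_*)+\omega_t,\qquad\bar\omega=\frac{\epsilon}{8C_1\sqrt n}.
\]
For $N=\infty$ we have $\omega_t=0$. We take $\epsilon_0\le\min\{1,\vartheta\}$ and decrease it below, independently of $k$ and $n$.

\medskip\noindent\emph{Step 1: consequences of a nearly correct linearization.}
Let $\norm{\phi}_{C^3}\le R_1$ and $[\phi]_\lambda\le\kappa_1$. Then $\norm{v_\lambda(\phi)}_X\le1$. By \eqref{cone} and \eqref{obs},
\[
\norm{e}\le K\norm{\cO e}+(K+1)C_1\kappa_1\norm{e}+\zeta .
\]
With \eqref{cone} again, this gives
\begin{equation}\label{equiv}
\tfrac12\norm{e}\le\norm{v_\lambda(\phi)}\le2\norm{e}\le4K(\norm{\cO e}+\zeta),\qquad
\norm{u'[\phi]-e}\le\tfrac18(\norm{\cO e}+\zeta).
\end{equation}

Now suppose that $[\phi]_{\lambda_j}\le\kappa_1$ for all $j\le k$. The vector $(\norm{\cO e_j}+\zeta)_{j\le k}$ has Euclidean norm at most $|r|+\delta$. Every $\lambda\in\Lambda_k$ either has $s(\lambda)<\rho$, or lies within $\rho$ of a training flow $\lambda_j$ with $s_j<s(\lambda)$. In the second case $j\le k$. So \eqref{equiv} and Lemma \ref{L:lip} give
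\begin{equation}\label{transfer}
\sup_{\lambda\in\Lambda_k}\norm{v_\lambda(\phi)}\le C_2(|r|+\delta+\rho).
\end{equation}
This includes the case $k=0$, with $|r|=0$.

\medskip\noindent\emph{Step 2: the distance to the true closure decreases.}
Suppose that, at a time $t$ of stage $k$,
\begin{equation}\label{boot}
\norm{\phi_t}_{C^3}<R_1,\qquad\norm{\omega_t}_{C^3}<\bar\omega,\qquad[\phi_t]_{\lambda_j}<\kappa_1\quad(j\le k).
\end{equation}
We have
\[
\cO u_j'[\psi_t-f_*]-r_j=\cO(u_j'[\phi_t]-e_j)+(o_j-\cO h_{\lambda_j})-\cO u_j'[\omega_t].
\]
By \eqref{equiv} and Lemma \ref{L:local}(c), this vector, indexed by $j\le k$, has norm at most
\begin{equation}\label{defect}
\tfrac18|r|+\tfrac98\delta+C_1\sqrt n\,\norm{\omega_t}_{C^0}.
\end{equation}
If $|r|\ge\epsilon$, this is at most $(\frac18+\frac9{64}+\frac18)|r|\le\frac12|r|$. The reproducing property and \eqref{xi} then give
\begin{equation}\label{fejer}
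\frac{d}{dt}\norm{\psi_t-f_*}_{\cH}^2=-2\xi_t(\psi_t-f_*)=-2\sum_{j\le k}\big(r_j,\cO u_j'[\psi_t-f_*]\big)\le-|r|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: induction over the stages.}
We show that stage $k$ is well defined, that it ends at a finite time $T_k$, and that at all its times
\begin{equation}\label{induct}
\norm{\psi_t-f_*}_{\cH}^2+\int_0^t|r(\tau)|^2d\tau\le R^2,\qquad
\norm{\omega_t}_{C^3}\le\frac{\bar\omega}2,\qquad
\sup_{\lambda\in\Lambda_k}[\phi_t]_\lambda\le\frac{\kappa_1}2 .
\end{equation}
Here $r(\tau)$ is the residual of the stage that runs at time $\tau$. Thus $|r(\tau)|\ge\epsilon$ for almost every $\tau$.

The first bound in \eqref{induct} implies the second. Indeed, by \eqref{xi} it gives
\[
V_t\le\frac{C_1\sqrt n}{\epsilon}\int_0^t|r|^2d\tau\le C_1R^2\Theta,\qquad\Theta=\sqrt n/\epsilon\ge1 .
\]
Lemma \ref{L:lazy} then yields $\norm{\omega_t}_{C^3}\le C(N^{1/2-\beta}+N^{-1/2}\Theta+N^{\beta-1}\Theta^2)$. Note that $3/(1-\beta)>4$. Under the assumed lower bound on $N$, with a large enough constant, that lemma applies and the right side is at most $1/(16C_1\Theta)=\bar\omega/2$. The first two bounds together give $\norm{\phi_t}_{C^3}\le R_1-\frac12$.

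Regard the single time $T_0=0$ as stage $0$. The first bound holds there because $\psi_0=0$. The third follows from \eqref{transfer} and Lemma \ref{L:exc} if $\epsilon_0$ is small.

Assume the claim for stage $k-1$. Since $\lambda_1,\dots,\lambda_k\in\Lambda_{k-1}$, condition \eqref{boot} holds at time $T_{k-1}$. By Lemmas \ref{L:lip} and \ref{L:local}(a), the initial guess for $u_k$ lies within $r_0/4+C\rho\le r_0/2$ of $h_{\lambda_k}$. So Newton's method converges to the solution of Lemma \ref{L:local}.

The residual of the first $k-1$ flows is at most $\epsilon$. By \eqref{transfer} for $k-1$ and by \eqref{equiv}, $\norm{e_k}\le2C_2(\epsilon+\delta+\rho)$. Stage $k$ therefore starts with
\begin{equation}\label{restart}
|r|\le C_3(\epsilon+\rho).
\end{equation}
The constant $C_3$ does not depend on $k$, because every stage brings the residual back down to $\epsilon$.

If $|r|\le\epsilon$ already, the stage consists of one instant. Otherwise, follow the gradient flow on the maximal interval on which \eqref{boot} holds and $|r|>\epsilon$. By continuity and Lemma \ref{L:local}(a), the states remain the solutions given by that lemma. Since $J_k$ does not increase, \eqref{restart} persists.

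In both cases, \eqref{fejer} and the induction hypothesis give the first bound in \eqref{induct}, and hence the second. By \eqref{transfer} and \eqref{restart},
\[
\sup_{\lambda\in\Lambda_k}\norm{v_\lambda(\phi_t)}\le C_2(C_3+1)(\epsilon+\rho)\le\vartheta
\]
if $\epsilon_0$ is small. Lemma \ref{L:exc} gives the third bound.

The interval has length at most $R^2/\epsilon^2$, and $\theta_t$ (or $f_t$, if $N=\infty$) moves with bounded speed on it. So there is a limit at the right endpoint. By \eqref{induct}, condition \eqref{boot} still holds there, and the flow can be continued. The interval can therefore end only because $|r|=\epsilon$. This completes the induction.

\medskip\noindent\emph{Step 4: conclusion.}
The first bound in \eqref{induct} gives $\epsilon^2T_n\le R^2$, which is (i). The third bound and Lemma \ref{L:local} give (ii). Statement (iii) follows from \eqref{transfer} with $k=n$ and $|r|\le\epsilon$, together with \eqref{equiv} and the last part of Lemma \ref{L:exc}.

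If $N=\infty$ and $\delta=0$, then \eqref{defect} equals $|r|/8$. So \eqref{fejer} holds without the restriction $|r|\ge\epsilon$, and Step 3 continues the last stage for all time. Since $J_n$ does not increase, $2(t-T)J_n(t)\le\int_T^t|r|^2d\tau\le R^2$. \qed

\section{Properties of the Limit Kernel, Proof of Proposition \ref{P:rkhs}}\label{S:kernel}

Notation in this section is local. Let $\varpi$ be the density of $(w,\eta)$. It suffices to write
\begin{equation}\label{ridge}
f(z)=\int b(w,\eta)\tanh(w\cdot z+\eta)\,dw\,d\eta\quad(z\in Z),\qquad\int\frac{b^2}{\varpi}\,dw\,d\eta<\infty .
\end{equation}

\emph{Reduction to one dimension.}
In case (a), multiply $f$ by a cutoff of Gevrey order $4/3$ that equals $1$ on $Z$. Then $|\hat f(k)|\le Ce^{-c|k|^{3/4}}$. In case (b), extend $f$ to an element of $C_c^\infty$. Fourier inversion in polar coordinates gives $f(z)=\int_{S^{m-1}}g_{\mathbf n}(\mathbf n\cdot z)\,d\mathbf n$ with real functions $g_{\mathbf n}$. After a second such cutoff, this still holds on $Z$, and all $g=g_{\mathbf n}$ are supported in one interval $[-D,D]$. Uniformly in $\mathbf n$, $|\hat g(k)|\le Ce^{-c|k|^{3/4}}$ in case (a), and $\hat g$ decays faster than every power in case (b).

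\emph{Decomposition into entire functions.}
For $r\ge1$, let $\Omega=r^3-1$ in case (a) and $\Omega=r\log r$ in case (b). Put
\[
K_r(x)=\frac{\sin\Omega x}{\pi x}e^{-r^2x^2},\qquad G_r=g*\partial_rK_r .
\]
The transform $\hat K_r$ is the convolution of $\mathbf 1_{[-\Omega,\Omega]}$ with a centered Gaussian density of variance $2r^2$. Since $\Omega/r\to\infty$, we have $g*K_r\to g$ uniformly. Since $K_1=0$, it follows that $g=\int_1^\infty G_r\,dr$.

We have $\pi\partial_rK_r(x)=(\Omega'\cos\Omega x-2rx\sin\Omega x)e^{-r^2x^2}$. For $|y|\le\pi/(2r)$, the function $x\mapsto\partial_rK_r(x+iy)$ is therefore a sum of two terms
\[
(\alpha_\pm+\alpha_\pm'rx)\,e^{-r^2x^2}e^{i\Omega_\pm x},\qquad|\Omega_\pm\mp\Omega|\le\pi r,\qquad|\alpha_\pm|+|\alpha_\pm'|\le W_r:=Cr^2e^{\pi\Omega/(2r)} .
\]
Estimating the convolution first in $x$ and then in frequency, we obtain on this strip
\[
|G_r(x+iy)|\le CW_r\,e^{-0.9(r|x|-rD)_+^2},\qquad
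|G_r(x+iy)|\le CW_r\Big(\sup_{|k|\ge\Omega/2}|\hat g(k)|+e^{-c\Omega^2/r^2}\Big).
\]
In case (a), $W_r\le Ce^{Cr^2}$ and the last bracket is at most $Ce^{-cr^{9/4}}$. In case (b), $W_r$ is a multiple of a power of $r$, and the bracket decays faster than every power. The geometric mean of the two bounds, with weights $2/3$ and $1/3$, gives
\begin{equation}\label{Gbound}
|G_r(x+iy)|\le E(r)\,e^{-0.6(r|x|-rD)_+^2}.
\end{equation}
Here $E(r)=Ce^{-cr^{9/4}}$ in case (a), and $E$ decays faster than every power in case (b).

\emph{Representation by neurons.}
Let $\Gamma(x)=G_r(x/r)$. For real $x$, integrate $\Gamma(\cdot)\coth(\cdot-x)$ around the strip $|\operatorname{Im}|\le\pi/2$. The only pole is at $x$. We have $\coth(t\pm i\pi/2)=\tanh t$, and $\Gamma$ is real on $\R$. The residue theorem gives
\[
\Gamma(x)=\frac1\pi\int_\R\operatorname{Im}\Gamma(-\eta+i\pi/2)\tanh(x+\eta)\,d\eta .
\]
Set $x=r\mathbf n\cdot z$ and $w=r\mathbf n$, and integrate over $r$ and $\mathbf n$. This yields the representation in \eqref{ridge}, with $b=0$ for $|w|<1$. For $|w|\ge1$, \eqref{Gbound} gives
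\[
|b(w,\eta)|\le E(|w|)\,e^{-0.6(|\eta|-D|w|)_+^2}.
\]
In case (b), $b^2/\varpi$ is clearly integrable. In case (a), the inequality $0.6(t-a)_+^2\ge0.5t^2-3a^2$, valid for $t,a\ge0$, gives
\[
b^2/\varpi\le C\exp\big(-c|w|^{9/4}+C|w|^2-\eta^2/2\big),
\]
which is integrable. \qed

\section{Breakdown of Training, Proofs of Theorems \ref{T:breakdown} and \ref{T:over}}\label{S:breakdown}

Suppose that a solution $u_j$ of \eqref{channel} has positive tangent viscosity. Then $\cT_j(u_j')+y$ is constant. The constant is zero, because $\cT_j$ is odd and increasing on the symmetrized range of $u_j'$, and $\int u_j'=0$. So
\[
u_j(y)=\int_{|y|}^1S_j(y')\,dy',\qquad S_j=\cT_j^{-1}\ \text{ on }[0,1].
\]
Conversely, this formula gives a solution whenever $\cT_j'>0$ on an interval $[0,\bar S]$ with $\cT_j(\bar S)\ge1$.

A variation $\chi$ of the closure changes $S_j$ by $-\chi(S_j^2)S_j/\cT_j'(S_j)$. For even data, Fubini's theorem and the substitution $y=\cT_j(S)$ give
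\begin{equation}\label{xichannel}
\xi(\chi)=-2\sum_{j=1}^n\int_0^{S_j(1)}E_j(\cT_j(S))\,\chi(S^2)\,S\,dS,\qquad E_j(y)=\int_0^y(u_j-o_j)\,dy' .
\end{equation}
The tangent viscosity has cancelled. The gradient thus carries no barrier against a loss of ellipticity.

\begin{proof}[Proof of Theorem \ref{T:breakdown}]
Take $Z=[0,4]$. Constants here do not depend on $n$ or $\Rey$. Consider closures with
\begin{equation}\label{region}
\norm{f}_{C^1(Z)}<\vartheta\le1/3,\qquad a:=1/\Rey+f(0)>0 .
\end{equation}
For $|S|\le2$ they satisfy
\begin{equation}\label{tangent}
0<s_j^{-1}+f(0)+2S^2\le\cT_j'(S)\le s_j^{-1}+f(0)+4S^2 .
\end{equation}
In particular $\cT_j(2)>1$. So all states exist and are non-degenerate, $S_j\le2$, and $\norm{\xi}_{TV}\le Cn$.

Let a superscript $0$ refer to the baseline $f=0$. For $S,S'\ge0$ we have $|\cT_j^0(S)-\cT_j^0(S')|\ge|S-S'|^3$. Hence $|S_j-S_j^0|\le(2\vartheta)^{1/3}$, and so $|E_j-E_j^0|\le(2\vartheta)^{1/3}$. The true shear solves $S/s_j+(1-b)S^3=y$, so it exceeds $S_j^0(y)$ for $y>0$. Therefore $E_j^0\le0$.

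The strict inequality between the shears also holds when $1/s_j=0$. By compactness in $1/s_j\in[0,1]$, we have $E_j^0\le-c$ on $[1/2,1]$ whenever $s_j\ge1$. For these $j$ we have $\cT_j'\le18$. So $S_j([1/2,1])$ is an interval of length at least $1/36$ in $[1/36,2]$. If $\Rey\ge2$, at least half of the flows have $s_j\ge1$.

Next,
\[
B(0,q)=\mathbb{E}\big[\tanh\eta\,\tanh(wq+\eta)\big]+\mathbb{E}\big[c^2\sigma'(\eta)\sigma'(wq+\eta)\big]>0 .
\]
Indeed, the average of $\tanh(wq+\eta)$ over $w$ is odd and strictly increasing in $\eta$. So $B(0,\cdot)$ has a positive minimum on $Z$. Fix $\vartheta$ small. With $\psi_t$ as in Lemma \ref{L:lazy}, formula \eqref{xichannel} shows that, as long as \eqref{region} holds,
\[
\dot\psi_t(0)=-\xi_t(B(0,\cdot))\le-cn+Cn\vartheta^{1/3}\le-c_1n,\qquad\norm{\psi_t}_{C^1}\le Cnt,\qquad J_n\ge cn .
\]
The last bound holds because $|E_j(1)|$ is bounded below when $s_j\ge1$.

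Let $t_1=2/(c_1n\Rey)$. By Lemma \ref{L:lazy}, with probability tending to one, $\norm{\omega_t}_{C^3}\le1/(2\Rey)$ at $t=0$ and at all $t\le t_1$ up to which \eqref{region} holds. Then $a>0$ initially, and $\norm{f_t}_{C^1}\le C/\Rey\le\vartheta/2$ if $\Rey\ge\Rey_0$. Training therefore continues on $[0,t_1]$ as long as $a>0$. But $a\le3/(2\Rey)-c_1nt$, so $a$ tends to zero at some time $T^*<t_1$.

The quantity $a$ is $\cT_n'(0)$. By \eqref{tangent},
\[
\norm{u_n''}_{L^p}^p\ge\int_0^{1/18}(a+4S^2)^{1-p}\,dS\to\infty .
\]
Finally, the $c^i_t$ stay bounded, so $|\dot J_n|=\iint B(z,z';\mu^N_t)\,\xi_t(dz)\xi_t(dz')\le Cn^2$. Thus $J_n$ decreases by at most $Cn^2t_1\le C'n/\Rey$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:over}]
Suppose that the tangent viscosities stay in $[1/C_0,C_0]$. Then the maps $S_j$ are bi-Lipschitz on $[0,1]$, uniformly in time. The measures $\xi_t$ are bounded and supported in $Z=[0,C_0^2]$. So $f_t$ is Lipschitz in time with values in $C^3_{\rm loc}$. At any finite time the closure and the states have non-degenerate limits, and the flow can be continued. Hence it exists for all $t\ge0$.

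Since $\dot J_n=-\iint B\,d\xi_t\,d\xi_t$, this double integral tends to zero along a sequence of times. Along a subsequence, the $S_j$ converge uniformly to bi-Lipschitz maps. The densities in \eqref{xichannel} then converge boundedly and almost everywhere. We keep the same notation for the limits. The limit measure satisfies $\iint B\,d\xi\,d\xi=0$, so it annihilates $\cH$. By Proposition \ref{P:rkhs}, $\cH$ contains the polynomials. Thus $\xi=0$.

Only the last flow reaches the highest shear rates. Indeed, for $j<n$ we have $\cT_n(S)=\cT_j(S)-(s_j^{-1}-s_n^{-1})S$. At every time, $\cT_n<1$ on $[0,S_j(1)]$, and $S_j(1)\ge1/C_0$. So there is a fixed $c\in(0,1)$ with $S_j(1)\le S_n(1-c)$, and this inequality passes to the limit.

On the interval $(S_n(1-c),S_n(1))$, only the term $j=n$ contributes to \eqref{xichannel}. Since $\xi=0$, we get $E_n=0$, and so $u_n=o_n$, on $(1-c,1)$. But $u_n'=-S_n$ is strictly decreasing, whereas $o_n$ is affine near $y=1$. This is a contradiction.
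\end{proof}

\section{Extensions}\label{S:ext}

The training time and the width in Theorem \ref{T:main} depend explicitly on $\epsilon$ and $n$. The threshold $\epsilon_0$ comes from the compactness argument of Lemma \ref{L:exc}, and we have not estimated how it depends on the largest Reynolds number. A quantitative form of Assumption \ref{A:exc} would be needed for that.

The theorem requires data within $\epsilon/8$ of a non-degenerate branch that extends down to the laminar regime. It does not cover branches with folds or a discontinuous transition, or data far from every local closure. With finitely many moments, their number must grow as the tolerance decreases. Whether one moment per flow, such as the flow rate, can suffice in a general geometry is not settled here.

We have used one hidden layer, continuous training time and exact PDE solves. The experiments of \cite{SMS} use a deeper network, a fixed number of relaxation steps, and a second closure term that survives as $s\to0$. Theorems \ref{T:breakdown} and \ref{T:over} concern the model \eqref{channel}. They exhibit mechanisms of instability, but they do not prove that these were the mechanisms at work in those experiments.

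\end{document}
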